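# Restarted Bayesian Online Change-point Detection is Delay-Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online detection of a change in a Bernoulli stream when the change time and both means are unknown and the probability of ever raising a false alarm must be at most $\delta$. Existing results identify the optimal delay to first order, when the pre-change sample is much longer than the delay. We identify it up to an additive constant, even when the pre-change sample is only proportional to the delay. The result covers the median delay, the delay guaranteed with probability $1-\delta$, and every confidence level in between. The optimum is attained by the Restarted Bayesian Online Change-point Detector (R-BOCPD) of Alami, Maillard and Féraud with a new explicit tuning. Conversely, the instances on which any other detector saves $K$ observations have prior mass exponentially small in $K$. The main tool is a maximal inequality for the change-point Bayes factor that holds under every no-change law.

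## 1. Introduction and related works

A change-point detector reads observations one at a time and must signal a change in their distribution quickly, without raising false alarms. When neither distribution is known, the pre-change law has to be learned from the same stream. Lai & Xing (2010) developed an asymptotic theory for this problem. Finite-time guarantees for likelihood ratio and scan statistics were given by Maillard (2019), Yu et al. (2020) and Besson et al. (2022).

The sharpest results we know of are first-order. Saha & Ramdas (2026) and Bhattacharyya & Ramdas (2026) obtain the Kullback–Leibler constant, for very general classes of distributions, when the pre-change sample is much longer than the delay. For a delay guaranteed at a prescribed confidence level, Huang & Veeravalli (2025) obtain the optimal order and ask whether their bounds can be tightened.

On the Bayesian side, Alami et al. (2020) turned the run-length recursion of Fearnhead & Liu (2007) and Adams & MacKay (2007) into the detector R-BOCPD. Their main theorem bounds its delay with probability $1-\delta$. The bound has the right order, but it passes through Pinsker's inequality, and they point to the Kullback–Leibler version as an unresolved difficulty.

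We replace that theorem by upper and lower bounds that differ by a bounded number of observations. Only the hyper-parameter of the algorithm changes.

Several ingredients come from earlier work.

- The divergence and error exponent in Definition 3 are those of the fixed-sample test of Gutman (1989), studied to second order by Zhou et al. (2020).
- For a known null, the $\frac12\log\log(1/\delta)$ cost of an unknown alternative and the near-optimality of mixture rules are due to Pollak & Siegmund (1975) and Pollak (1978).
- Lower bounds valid outside a small set of parameters follow Rissanen (1984).
- We use exponential tilting as in Bahadur & Ranga Rao (1960), and change of measure as in Lai (1998).

Section 2 defines the benchmark delay and states the lower bound. Section 3 recalls R-BOCPD and Section 4 gives the new tuning. Section 5 contains the guarantees, Section 6 compares them with earlier ones, and Section 7 treats bounded observations. All proofs are in the appendices.

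## 2. Sequential change-point detection setting

**Definition 1** (Instance). The observations $x_1,x_2,\dots\in\{0,1\}$ are independent. Under $\mathbb P_\theta$ they all have mean $\theta$. An instance is a triple $I=(n,p,q)\in\mathbb N^\star\times(0,1)^2$. Under $\mathbb P_I$, the first $n$ observations have mean $p$ and the later ones have mean $q$.

**Definition 2** (Detector). A detector is a stopping time $T$, possibly infinite, which may use an independent random seed.

**Performance assessment.** Let $\delta\in(0,1/e]$ and $\beta\in(0,1/2]$.

- **False alarm rate.** $T$ has *level* $\delta$ if $\mathbb P_\theta(T<\infty)\le\delta$ for all $\theta\in[0,1]$.
- **Detection delay.** $\mathfrak D_T(I)=\min\{d\ge0:\mathbb P_I(T>n+d)\le\beta\}$, with $\min\emptyset=\infty$.

The choice $\beta=1/2$ gives the median delay. The choice $\beta=\delta$ is that of Alami et al. (2020).

**Notation.** We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. Fix any weights $w_n\ge0$ with $\sum_nw_n\le1$. They define a prior on instances,
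$$\Pi(S)=\sum_n w_n\,\mathrm{Leb}\{(p,q):(n,p,q)\in S\}.$$
For $n$ with $w_n>0$, set
$$L=\log\frac1\delta,\qquad \ell=\log\frac1{\delta w_n},\qquad g=\ell+\frac12\log\ell,\qquad z=\bar\Phi^{-1}(\beta),\qquad\Delta=|p-q|.$$

**Definition 3** (Benchmark delay). For $d\ge1$ and $R\ge0$, let
$$J_d(u,v)=\min_m\big[n\,\mathrm{kl}(u,m)+d\,\mathrm{kl}(v,m)\big],\qquad Q_d(u,v)=n\,\mathrm{kl}(u,p)+d\,\mathrm{kl}(v,q),$$
$$\Gamma_d(R)=\min\{J_d(u,v):Q_d(u,v)\le R\}.$$
The minimum in $J_d$ is attained at the pooled mean $(nu+dv)/(n+d)$. The benchmark delay is
$$d^\star(I)=\min\{d\ge1:\Gamma_d(z^2/2)\ge g\}.$$

For the median, $d^\star$ is simply the first $d$ with $J_d(p,q)\ge\ell+\frac12\log\ell$.

**Definition 4** (Regular instance). $I$ is *$\varepsilon$-regular* if $p,q\in[\varepsilon,1-\varepsilon]$ and $\varepsilon\,d^\star(I)\le\min\{n,\ell,\delta^{-2}\}$.

**Remark 1** (Scope of regularity). The condition excludes vanishing gaps, changes that come almost too early to be detected, and weights as small as $\exp(-\delta^{-2})$ raised to a large power. It allows $n$ to be of the same order as the delay. For example, if $\beta\ge\delta$, $n\ge6\ell/\Delta^2$ and $\ell\le\delta^{-2}$, then $I$ is $\varepsilon$-regular with $\varepsilon=\min\{p,q,1-p,1-q,\Delta^2/6\}$.

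Throughout, $C$, $c$ and $\delta_0$ are positive constants that **depend only on $\varepsilon$**. The values of $C$ and $c$ may change between occurrences.

**Theorem 1** (Lower bound on the detection delay). *Let $\delta\le\delta_0$ and $\beta\in(0,1/2]$. For every choice of weights, every detector $T$ of level $\delta$ and every integer $K\ge0$,*
$$\Pi\big\{I\ \varepsilon\text{-regular}:\ \mathfrak D_T(I)\le d^\star(I)-K\big\}\le Ce^{-cK}.$$

The detector may depend on $\beta$, $\varepsilon$ and $w$. Some exceptional set is necessary, since a detector can spend its whole false alarm budget on one change time.

## 3. The original Restarted Bayesian Online Change-point Detector

The Laplace predictor gives a binary word of length $t$ with $k$ ones the probability
$$W(\mathbf x_{1:t})=\int_0^1\theta^k(1-\theta)^{t-k}\,d\theta=\Big[(t+1)\binom tk\Big]^{-1}.$$
R-BOCPD compares the forecaster launched at time $1$ with each forecaster launched at a later time $n+1$. By Equations (5) and (10) of Alami et al. (2020), its first restart occurs at
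$$\widehat T=\min\{t:\exists\,n\in[1,t),\ \eta_{n,t}B_{n,t}>1\},\qquad B_{n,t}=\frac{W(\mathbf x_{1:n})\,W(\mathbf x_{n+1:t})}{W(\mathbf x_{1:t})},\tag{1}$$
where $\eta_{n,t}$ is a hyper-parameter.

**Difficulty of the analysis.** The Bayes factor $(B_{n,t})_{t\ge n}$ is a martingale under the mixture $\int\mathbb P_\theta\,d\theta$, but not under each $\mathbb P_\theta$. Ville's inequality therefore controls false alarms only on average over $\theta$. Group invariance removes this obstacle in some models (Hendriksen et al., 2021), but it is not available here.

The standard remedy replaces the denominator of $B_{n,t}$ by the maximized likelihood (Ramdas et al., 2022). On typical data this divides the statistic by a factor of order $\sqrt t$, which is too costly for an additive-constant result.

## 4. R-BOCPD with a damped hyper-parameter

We use
$$\eta_{n,t}=\frac{\delta w_n}{2}\Big(\frac{n+1}{t+1}\Big)^2.\tag{2}$$
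From now on, $\widehat T$ denotes the rule (1) with the tuning (2).

> **Algorithm 1** (Damped R-BOCPD). **Input:** $\delta$ and $(w_n)$. Set $r\leftarrow1$. For $t=1,2,\dots$:
> 1. Observe $x_t$ and update $W(\mathbf x_{s:t})$ for $s\in[r,t]$.
> 2. If $\eta_{s-r,\,t-r+1}W(\mathbf x_{r:s-1})W(\mathbf x_{s:t})>W(\mathbf x_{r:t})$ for some $s\in(r,t]$, raise an alarm and set $r\leftarrow t+1$.

**Discussion about the tuning.** Summable weights on change times are standard; see Saha & Ramdas (2026). The new element is the squared factor, which replaces the $1/\sqrt t$ penalty. It stays bounded below as long as the delay is $O(n)$.

The algorithm does not use $\beta$ or $\varepsilon$, and its computational cost is that of R-BOCPD. Each restart discards the past, so the guarantees below apply conditionally to every run.

## 5. Performance guarantees

### 5.1. Non-asymptotic analysis

**Theorem 2** (False alarm rate). *$\widehat T$ has level $\delta$.*

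**Theorem 3** (Detection delay). *Let $\beta\in(0,1/2]$.*

*(a) For every instance, $\mathfrak D_{\widehat T}(I)\le d$ whenever*
$$\Gamma_d\Big(\log\frac1\beta\Big)\ \ge\ \log\frac{6\,(d+1)^{3/2}\,(n+d+1)}{\delta w_n\,(n+1)}.$$

*(b) If $\delta\le\delta_0$, then for every $\varepsilon$-regular instance,*
$$\mathfrak D_{\widehat T}(I)\le d^\star(I)+C.$$

Combining this with Theorem 1 gives the optimality statement.

**Corollary 1** (Optimality up to an additive constant). *Let $\delta\le\delta_0$, let $T$ have level $\delta$, and let $S$ be a Borel set of $\varepsilon$-regular instances with $\Pi(S)>0$. Then*
$$\frac1{\Pi(S)}\int_S\big(\mathfrak D_{\widehat T}-\mathfrak D_T\big)_+\,d\Pi\ \le\ C\Big(1+\log\frac1{\Pi(S)}\Big).$$

**Discussion about the choice of $w$.** If the change is known to occur by time $N$, take $w_n=1/N$ for $n\le N$. Let $S$ be a fixed box of means combined with $n\in[N/2,N]$, and suppose these instances are regular. Then $\Pi(S)$ is bounded below. No competitor saves more than a bounded number of observations on average over $S$, uniformly in $N$, $\delta$ and $\beta$.

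Without a horizon, one can take
$$w_n=\frac1{\log(e+(n-1)/L)}-\frac1{\log(e+n/L)}.$$
For a fixed box and $n\in[AL,2AL]$ with $A\ge1$, the bound of Corollary 1 is then $O(\log\log(3A))$. It again does not depend on $\delta$ or $\beta$.

### 5.2. Sketch of proof for the false alarm rate and the detection delay

Theorem 2 follows by a union bound from the next lemma.

**Lemma 1** (Maximal inequality under every no-change law). *For all $n\ge1$, $\alpha\in(0,1]$ and $\theta\in[0,1]$,*
$$\mathbb P_\theta\Big\{\exists\,t>n:\ \Big(\frac{n+1}{t+1}\Big)^2B_{n,t}>\frac1\alpha\Big\}\le2\alpha.$$

Its proof runs the test for all possible pre-change counts on a single continuation drawn from the Laplace predictor. The counts are rejected in a fixed order, and their contributions to the false alarm probability telescope along a supermartingale.

For the delay, let $t=n+d$. Let $\hat p$ and $\hat q$ be the empirical means of $\mathbf x_{1:n}$ and $\mathbf x_{n+1:t}$, and put $G=J_d(\hat p,\hat q)$.

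**Lemma 2** (Control of the Bayes factor). *For all data,*
$$B_{n,t}\ge\frac{t+1}{n+1}\cdot\frac{e^G}{\sqrt8\,(d+1)^{3/2}}.$$
*If $\hat p,\hat q\in[\varepsilon/2,1-\varepsilon/2]$, then also $B_{n,t}\ge c\,e^G/\sqrt d$.*

By exchanging zeros and ones, we may assume $p<q$. The next lemma reduces $G$ to a sum of independent variables.

**Lemma 3** (Tilted instance). *Suppose $\Gamma:=\Gamma_d(R)>0$. Let $(u,v)$ attain this minimum and let $\mu=(nu+dv)/t$. Then $p\le u<\mu<v\le q$ and $Q_d(u,v)=R$. For some $\lambda\ge0$,*
$$\begin{aligned}\operatorname{logit}p-\operatorname{logit}u&=\lambda(\operatorname{logit}u-\operatorname{logit}\mu),\\ \operatorname{logit}q-\operatorname{logit}v&=\lambda(\operatorname{logit}v-\operatorname{logit}\mu).\end{aligned}\tag{3}$$
*Let $\tilde{\mathbb P}=\mathbb P_{(n,u,v)}$, $Z_j=\log\big(\tilde{\mathbb P}(\mathbf x_{1:j})/\mathbb P_\mu(\mathbf x_{1:j})\big)$ and $Z=Z_t$. Then*
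$$\tilde{\mathbb E}Z=\Gamma,\qquad G\ge Z,\qquad\frac{\mathbb P_I(\mathbf x_{1:t})}{\tilde{\mathbb P}(\mathbf x_{1:t})}=e^{-R+\lambda(Z-\Gamma)}.\tag{4}$$

In the last two lemmas, $I$ is $\varepsilon$-regular, $\delta\le\delta_0$, $R=z^2/2$ and $d^\star\le d\le2d^\star$. We write $V$ for the variance of $Z$ under $\tilde{\mathbb P}$.

**Lemma 4** (Consequences of regularity). *We have $c\ell\le d\le C\ell$, $v-\mu\ge c$, $\lambda\le C$, $R\le Cd$ and $cd\le V\le Cd$. The increments of $(Z_j)$ are bounded in absolute value by $C$. Moreover, $\Gamma_{d^\star}\le g+C$ and $\Gamma_d\ge g+c(d-d^\star)$.*

**Lemma 5** (Location of the $\beta$-quantile). *There is a constant $M_0$, depending only on $\varepsilon$, such that*
$$\mathbb P_I(Z\le\Gamma-M_0)\le\beta e^{-1/\sqrt d},\qquad\mathbb P_I(Z\le\Gamma)\ge\beta-\frac{Ce^{-R}}{\sqrt d}.$$

The first inequality gives Theorem 3(b). The second starts the proof of Theorem 1. It shows that a fast competitor must stop early with probability almost $1/2$ under the tilted instance. Each such instance then uses a definite part of the false alarm budget under $\mathbb P_\mu$, and we add up these parts.

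## 6. Comparison against the state of the art

Our comparison is analytical. With a long pre-change sample, the benchmark has a closed form.

**Proposition 1** (Expansions). *Fix $p\ne q$ and let $\delta\to0$, with $n\ge\ell^2$ and $\ell\le\delta^{-2}$.*

*(i) For fixed $\beta$, with $\sigma^2=q(1-q)(\operatorname{logit}q-\operatorname{logit}p)^2$,*
$$d^\star=\frac{\ell}{\mathrm{kl}(q,p)}+\frac{z\sigma\sqrt\ell}{\mathrm{kl}(q,p)^{3/2}}+\frac{\log\ell}{2\,\mathrm{kl}(q,p)}+O(1).$$

*(ii) Let $\beta=\delta$ and $\log(1/w_n)=O(\sqrt L)$. Let $s\in(0,1)$ maximize $-\log\big(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\big)$, and call the maximum $\mathrm{Ch}$ (the Chernoff information). Then*
$$d^\star=\frac{L+s\log(1/w_n)+(s-\frac12)\log L}{\mathrm{Ch}}+O(1).$$

**Comparison with the original analysis.** The false alarm theorem of Alami et al. (2020) requires $\eta\le\delta^2$. Their delay theorem requires $2d(\Delta-\mathcal C)^2>\log(1/\eta)$, with a confidence width $\mathcal C\ge\sqrt{L/(2d)}$. Together these certify at best a delay of $(1+\sqrt2)^2L/(2\Delta^2)$.

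At the same confidence level, our leading term is $L/\mathrm{Ch}$, which is at most $2L/\Delta^2$. For $p=0.01$ and $q=0.1$, their bound is about $360L$ and our leading term is below $41L$. Thus at confidence $1-\delta$ the correct constant is the Chernoff information, while $\mathrm{kl}(q,p)$ governs fixed confidence levels.

**Comparison with recent detectors.** For Bernoulli data, Theorem 4.2 of Saha & Ramdas (2026) gives a delay of at most $(1+o_{\mathbb P}(1))\,\ell/\mathrm{kl}(q,p)$ when $n/\ell\to\infty$. This is the first term of (i). The guarantees of Bhattacharyya & Ramdas (2026) have the same precision.

Both papers cover far more distributions than we do. In the Bernoulli model, Theorems 1 and 3 determine all the unbounded terms, allow $n\asymp\ell$, and allow $\beta$ to vanish with $\delta$.

## 7. Extension to bounded support distributions

Suppose the observations $y_t\in[0,1]$ are independent, with mean $p$ before the change and $q$ after it. As in Alami et al. (2020), draw $x_t$ from the Bernoulli law with mean $y_t$. The $x_t$ satisfy Definition 1, so Theorems 2 and 3 hold unchanged.

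Conversely, a detector that is valid for all i.i.d. laws on $[0,1]$ is valid for Bernoulli laws. Theorem 1 therefore applies to its worst-case delay over laws with means $(p,q)$. So $d^\star$ is also the benchmark for this worst-case problem.

## 8. Conclusion and future work

With the tuning (2), R-BOCPD controls false alarms under every Bernoulli law. Its delay on regular instances is optimal up to an additive constant, in the sense of Theorem 1 and Corollary 1, at all confidence levels simultaneously.

We have not made this constant explicit, and it deteriorates as $\varepsilon\to0$. Theorems 2 and 3(a) need no regularity, but we do not claim additive optimality for vanishing gaps. That regime remains open, as does an analogue of Lemma 1 for larger alphabets.

## Appendix A. False alarm rate

**Proof of Lemma 1.** Write $t=n+d$. If $\theta\in\{0,1\}$, the data are constant and $B_{n,t}=\frac{t+1}{(n+1)(d+1)}\le1$, so there is nothing to prove. Fix $\theta\in(0,1)$.

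Put $y_i=x_{n+i}$ and
$$b_d=\sum_{i\le d}y_i,\qquad\nu_d=\frac{b_d+1}{d+2},\qquad\gamma_d=\frac{n+1}{t+1},\qquad\mathrm{bin}(k;t)=\binom tk\theta^k(1-\theta)^{t-k}.$$
Let $\mathbb W$ be the law under which $y_{d+1}=1$ with conditional probability $\nu_d$. It gives $\mathbf y_{1:d}$ the probability $W(\mathbf y_{1:d})$.

The Bayes factor depends on $\mathbf x_{1:n}$ only through its number of ones $a$. Denote it by $B_d(a)$. We say that $a$ is *rejected at $d$* if $\gamma_d^2B_d(a)>1/\alpha$.

*Step 1: the counts are rejected in order.* Define
$$f_d(a)=\frac1{(n+1)B_d(a)}=\binom na\frac{W(\mathbf x_{1:t})}{W(\mathbf y_{1:d})}.$$
This is the beta-binomial law on $\{0,\dots,n\}$ with parameters $(b_d+1,d-b_d+1)$, and its mean is $n\nu_d$. It is log-concave, being proportional to $\binom{a+b_d}{a}\binom{n-a+d-b_d}{n-a}$.

Let $\phi$ be the piecewise linear interpolation of $\log f_d$, which is concave. Jensen's inequality and the maximal entropy bound give
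$$\phi(n\nu_d)\ge\sum_af_d(a)\log f_d(a)\ge-\log(n+1).$$
Rejection of $a$ means $f_d(a)<\alpha\gamma_d^2/(n+1)$, which forces $\phi(a)<\phi(n\nu_d)$. Hence $a\ne n\nu_d$. If $a<n\nu_d$, concavity shows that every $a'<a$ is also rejected at $d$. The stopping times
$$\tau_a=\min\{d\ge1:a\text{ is rejected at }d\text{ and }a<n\nu_d\}$$
therefore satisfy $\tau_0\le\dots\le\tau_{n-1}$ and $\tau_n=\infty$.

Let $S_n=x_1+\dots+x_n$. We will show that $\mathbb P_\theta(\tau_{S_n}<\infty)\le\alpha$. Exchanging zeros and ones gives the same bound for rejections with $a>n\nu_d$, and the lemma follows.

*Step 2: change of measure.* Take a word $\mathbf y_{1:d}$ on which $\tau_a=d$, and let $k=a+b_d$. Then
$$\frac{\mathbb P_\theta(S_n=a,\ \mathbf y_{1:d})}{W(\mathbf y_{1:d})}=f_d(a)\,(t+1)\,\mathrm{bin}(k;t)\le\alpha\gamma_d\,\mathrm{bin}(k;t).$$
Put $X_a=\gamma_{\tau_a}\mathrm{bin}(a+b_{\tau_a};n+\tau_a)$, with $X_a=0$ if $\tau_a=\infty$. Summing over words and counts gives
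$$\mathbb P_\theta(\tau_{S_n}<\infty)\le\alpha\,\mathbb E_{\mathbb W}\sum_{a=0}^{n-1}X_a.\tag{5}$$

*Step 3: a family of supermartingales.* For $\xi\in(0,1)$, let $F(m,\xi)$ be the probability that a $\mathrm{Beta}(m\xi,m(1-\xi))$ variable is at most $\theta$. We use four properties.

- (F1) $F(m,\xi)$ is non-increasing in $\xi$, by the monotone likelihood ratio.
- (F2) $F(t+1,\frac k{t+1})=\sum_{j\ge k}\mathrm{bin}(j;t)$ for $1\le k\le t$. This is the distribution function of a uniform order statistic.
- (F3) $F(m,\xi)=\xi F(m+1,\xi^+)+(1-\xi)F(m+1,\xi^-)$, where $\xi^+=\frac{m\xi+1}{m+1}$ and $\xi^-=\frac{m\xi}{m+1}$. To see this, multiply the Beta density at $x$ by $x+(1-x)$.
- (F4) $F(m,\xi)/m$ is non-increasing in $m$.

To prove (F4), use the variable $s=\operatorname{logit}x-\operatorname{logit}\xi$. The Beta density becomes proportional to $e^{-m\psi(s)}$, where $\psi(s)=\mathrm{kl}(\xi,x(s))$ is convex and nonnegative, with $\psi(0)=0$. Thus
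$$\frac{F(m,\xi)}m=\frac{\int_{-\infty}^{s(\theta)}e^{-m\psi(s)}\,ds}{\int_{\mathbb R}e^{-m\psi(s/m)}\,ds}.$$
The numerator is non-increasing in $m$. By convexity $m\psi(s/m)$ is non-increasing in $m$, so the denominator is non-decreasing.

Now let $m=n+d+1$, so that $\gamma_d=(n+1)/m$. For $0\le a\le n-2$, define
$$\rho_a=\frac a{n-1},\qquad\xi_d^a=\frac{a+b_d+1}{m},\qquad Y_d^a=\gamma_d\,F\big(m,\max\{\xi_d^a,\rho_a\}\big).$$
Set $Y^{-1}\equiv1$ and $Y^{n-1}\equiv0$. We claim that each $Y^a$ is a $\mathbb W$-supermartingale. Since $m=(n-1)+(d+2)$, the number $\xi=\xi^a_d$ is a convex combination of $\rho_a$ and $\nu_d$ with positive weights.

If $\xi\ge\rho_a$, then $\nu_d\ge\xi$. By (F1) and (F3),
$$\mathbb E_{\mathbb W}[Y^a_{d+1}\mid\mathbf y_{1:d}]\le\gamma_d\big[\nu_dF(m+1,\xi^+)+(1-\nu_d)F(m+1,\xi^-)\big]\le\gamma_dF(m,\xi)=Y_d^a.$$

If $\xi<\rho_a$, then $\rho_a\in(0,1)$. By (F1) and (F4),
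$$Y^a_{d+1}\le\gamma_{d+1}F(m+1,\rho_a)\le\gamma_dF(m,\rho_a)=Y_d^a.$$

*Step 4: telescoping.* Let $d=\tau_a<\infty$ and $k=a+b_d$. If $a\ge1$, then $\rho_{a-1}\le a/n<\nu_d$, so $\xi_d^{a-1}\ge\rho_{a-1}$. By (F2),
$$Y_d^{a-1}\ge\gamma_d\sum_{j\ge k}\mathrm{bin}(j;t),$$
and this also holds trivially for $a=0$. By (F1) and (F2),
$$Y_d^a\le\gamma_d\sum_{j\ge k+1}\mathrm{bin}(j;t),$$
and this also holds trivially for $a=n-1$. Subtracting,
$$X_a\le Y^{a-1}_{\tau_a}-Y^a_{\tau_a}.\tag{6}$$

Let $A_d=\max\{a:\tau_a\le d\}$, with $A_d=-1$ if there is no such $a$. Define
$$\mathcal M_d=Y_d^{A_d}+\sum_{a=0}^{A_d}X_a.$$
Every $a$ with $A_d<a\le A_{d+1}$ has $\tau_a=d+1$. Summing (6) over these values gives
$$\mathcal M_{d+1}\le Y^{A_d}_{d+1}+\sum_{a=0}^{A_d}X_a.$$
By Step 3, $\mathcal M$ is a nonnegative supermartingale with $\mathcal M_0=1$. Monotone convergence yields $\mathbb E_{\mathbb W}\sum_aX_a\le1$, and (5) finishes the proof. ∎

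**Proof of Theorem 2.** Apply Lemma 1 with $\alpha=\delta w_n/2$ for each $n$ with $w_n>0$, and sum over $n$. ∎

## Appendix B. The explicit delay bound

**Proof of Lemma 2.** Let $h(k,t)=\binom tk(k/t)^k(1-k/t)^{t-k}$ and $s(k,t)=k(t-k)/t$. For $0<k<t$, Stirling's bounds give $(8s)^{-1}\le h^2\le(2\pi s)^{-1}$ (MacWilliams & Sloane, 1977, Ch. 10, Lemma 7). Hence, for all $0\le k\le t$,
$$(1+8s)^{-1}\le h^2\le\min\{1,(2\pi s)^{-1}\}.$$
With $a=n\hat p$, $b=d\hat q$ and $k=a+b$, the definition of $W$ gives
$$B_{n,t}=\frac{t+1}{(n+1)(d+1)}\cdot\frac{h(k,t)}{h(a,n)\,h(b,d)}\,e^G.$$
Since $s(k,t)=\min_m\sum_{i\le t}(x_i-m)^2\le s(a,n)+d$, we have
$$\frac{h(a,n)^2}{h(k,t)^2}\le1+8d+\frac4\pi\le8(d+1).$$
Together with $h(b,d)\le1$, this proves the first claim.

Under the extra hypothesis, $h(a,n)\le C/\sqrt n$, $h(b,d)\le C/\sqrt d$ and $h(k,t)\ge c/\sqrt t$. So $B_{n,t}\ge c\sqrt{t/(nd)}\,e^G\ge ce^G/\sqrt d$. ∎

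**Proof of Lemma 3.** The function $J_d$ is convex, because $\mathrm{kl}$ is jointly convex and the pooled mean is linear in $(u,v)$. In the open square,
$$\nabla J_d=\big(n(\operatorname{logit}u-\operatorname{logit}\mu),\ d(\operatorname{logit}v-\operatorname{logit}\mu)\big),$$
$$\nabla Q_d=\big(n(\operatorname{logit}u-\operatorname{logit}p),\ d(\operatorname{logit}v-\operatorname{logit}q)\big).$$
The convex set $\{Q_d\le R\}$ contains $(p,q)$ and misses the diagonal, since $\Gamma>0$. It therefore lies in $\{u<v\}$. If a minimizer had $u<p$, increasing $u$ slightly would decrease both $J_d$ and $Q_d$. So $u\ge p$, and likewise $v\le q$.

If $R=0$, take $\lambda=0$. If $R>0$, then $(p,q)$ is strictly feasible and $\nabla J_d(u,v)\ne0$. The Lagrange multiplier is thus positive and the constraint is active. Taking $\lambda$ to be the inverse of the multiplier gives (3).

As a function of $(\hat p,\hat q)$, the variable $Z$ is affine, with gradient $\nabla J_d(u,v)$ and value $\Gamma$ at $(u,v)$. Hence $\tilde{\mathbb E}Z=\Gamma$, and $G\ge Z$ by convexity. By (3), the logarithm of the likelihood ratio in (4) differs from $\lambda Z$ by a constant. Its mean under $\tilde{\mathbb P}$ is $-Q_d(u,v)=-R$, which identifies the constant. ∎

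**Proof of Theorem 3(a).** Take $R=\log(1/\beta)$. The hypothesis gives $\Gamma>0$. Since $2\sqrt8<6$, Lemma 2 shows that $G\ge\Gamma$ implies $\eta_{n,t}B_{n,t}>1$. By (4),
$$\mathbb P_I(\widehat T>t)\le\mathbb P_I(Z<\Gamma)\le e^{-R}=\beta.\qquad∎$$

## Appendix C. The sharp delay bound

We use the Berry–Esseen theorem in the following form. Let $S$ be a sum of independent variables, each within $b$ of its mean, with total variance $V>0$. Then
$$\sup_x\big|\mathbb P(S-\mathbb ES\le x)-\Phi(x/\sqrt V)\big|\le C_{\rm BE}\,b/\sqrt V$$
for an absolute constant $C_{\rm BE}$. In particular, $S$ falls in any interval of length $l$ with probability at most $(l+2C_{\rm BE}b)/\sqrt V$.

**Proof of Lemma 4.** Set $\Gamma_0=0$. We first show that for every $d\ge1$, with $(u,v)$ optimal at $d$ and $\mu$ its pooled mean,
$$\mathrm{kl}(v,\mu)\le\Gamma_d-\Gamma_{d-1}\le\mathrm{kl}(q,p).\tag{7}$$
This is immediate for $d=1$, so let $d\ge2$. The point $(u,v)$ is feasible at $d-1$ and $J_{d-1}(u,v)\le\Gamma_d-\mathrm{kl}(v,\mu)$, which gives the left inequality.

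For the right inequality, let $(u',v')$ be optimal at $d-1$. We have $Q_d\le\frac d{d-1}Q_{d-1}$ and $J_d\le\frac d{d-1}J_{d-1}$. By convexity, the point $\frac{d-1}d(u',v')+\frac1d(p,q)$ is feasible at $d$. Its value is at most $\Gamma_{d-1}+J_d(p,q)/d\le\Gamma_{d-1}+\mathrm{kl}(q,p)$.

From (7) we get $d^\star\ge c\ell$ and $\Gamma_{d^\star}\le g+C$. Now let $d^\star\le d\le2d^\star$. Regularity gives $d\le2\ell/\varepsilon$ and $d\le2n/\varepsilon$. Since $\Gamma_d\ge g>0$, Lemma 3 places $u,\mu,v$ in $[\varepsilon,1-\varepsilon]$. Then
$$\varepsilon d/2\le\ell\le\Gamma_d\le d\,\mathrm{kl}(v,u)\le Cd(v-u)^2.$$
Hence $v-\mu=\frac nt(v-u)\ge c$. Equation (3) gives $\lambda\le C$, and (7) gives $\Gamma_d\ge g+c(d-d^\star)$.

The increments of $(Z_j)$ are bounded because $u,\mu,v\in[\varepsilon,1-\varepsilon]$. The post-change observations contribute between $cd$ and $Cd$ to $V$. Since $\mu-u\le d/t$, the pre-change observations contribute at most $Cnd^2/t^2\le Cd$. Finally, (3) gives $u-p\le Cd/t$, so $R=Q_d(u,v)\le Cd$. ∎

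Because $d\ge c\ell\ge cL$, choosing $\delta_0$ small makes $d$ and $V$ exceed any prescribed constant. We use this freely below.

**Proof of Lemma 5.** For $x\ge0$, let
$$\Lambda(x)=e^{x^2/2}\bar\Phi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xs-s^2/2}\,ds.$$
The integral shows that $\Lambda$ is decreasing, $x\Lambda(x)$ is increasing, and $\Lambda(x)\asymp1/(1+x)$. Note that $e^R\beta=\Lambda(z)$.

Put $\xi=\lambda\sqrt V$ and $\psi(s)=\log\tilde{\mathbb E}e^{s(Z-\Gamma)}$. By (4), $\psi(\lambda)=R$. Also $\psi(0)=\psi'(0)=0$ and $\psi''(0)=V$. The summands of $Z$ remain independent and bounded under every exponential tilt, so $|\psi'''|\le C\psi''$. Taylor's formula then gives $e^{-C\lambda}\xi\le z\le e^{C\lambda}\xi$. By the two monotonicity properties of $\Lambda$,
$$e^{-C\lambda}\Lambda(\xi)\le\Lambda(z)\le e^{C\lambda}\Lambda(\xi).\tag{8}$$

Let $0\le M\le\sqrt V$ and $y=M/\sqrt V$. The function $s\mapsto e^{\lambda s}\mathbb I\{s\le-M\}$ has total variation at most $2e^{-\xi y}$. By (4), Berry–Esseen and integration by parts,
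$$\Big|e^R\,\mathbb P_I(Z\le\Gamma-M)-e^{\xi^2/2}\bar\Phi(\xi+y)\Big|\le\frac{Ce^{-\xi y}}{\sqrt V}.\tag{9}$$
By (8) and $\lambda\le C$, we have $\Lambda(z)-\Lambda(\xi)\le C\lambda/(1+\xi)\le C/\sqrt V$. Taking $M=0$ in (9) proves the second claim.

For the first claim, put $\omega=(1+\xi)/\sqrt V=\lambda+V^{-1/2}$. The main term in (9) satisfies
$$e^{\xi^2/2}\bar\Phi(\xi+y)=e^{-\xi y-y^2/2}\Lambda(\xi+y)\ge\frac{ce^{-\xi y}}{1+\xi}.$$
So the error in (9) is at most $C\omega$ times the main term. Also $-(\log\bar\Phi)'(s)\ge c(1+s)$ for $s\ge0$, so $\bar\Phi(\xi+y)\le\bar\Phi(\xi)e^{-cM\omega}$. Combining these bounds with (8),
$$\mathbb P_I(Z\le\Gamma-M)\le\beta\,e^{(C-cM)\omega}.$$
Since $\omega\ge c/\sqrt d$, a large enough constant $M=M_0$ gives the claim. ∎

**Proof of Theorem 3(b).** Let $d=d^\star+k$ with $0\le k\le d^\star$, and let $t=n+d$. Since $d\le Cn$, we have $\eta_{n,t}\ge ce^{-\ell}$. Hence $B_{n,t}\le Ce^\ell$ on $\{\widehat T>t\}$.

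Let $\mathcal T$ be the event that $\hat p,\hat q\in[\varepsilon/2,1-\varepsilon/2]$. On $\{\widehat T>t\}\cap\mathcal T$, Lemmas 2 to 4 give
$$Z\le G\le\ell+\tfrac12\log d+C\le g+C\le\Gamma-ck+C.$$
Fix a constant $k$ for which the right side is at most $\Gamma-M_0$. It satisfies $k\le d^\star$ when $\delta_0$ is small.

On all of $\{\widehat T>t\}$, the first bound of Lemma 2 gives $Z\le\Gamma+C\log d$. The likelihood ratio in (4) is then at most $e^{-R}d^C$. Hoeffding's inequality and $n\ge cd$ give $\tilde{\mathbb P}(\mathcal T^c)\le4e^{-cd}$. Finally, $e^{-R}=\beta/\Lambda(z)\le C\beta\sqrt d$. By Lemma 5,
$$\mathbb P_I(\widehat T>t)\le\beta\big(e^{-1/\sqrt d}+Cd^Ce^{-cd}\big),$$
which is at most $\beta$ when $\delta_0$ is small. ∎

## Appendix D. The lower bound

**Proof of Theorem 1.** It suffices to treat $p<q$. The other half follows by applying the same argument to the detector with zeros and ones exchanged.

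Call a regular instance *fast* if $\mathfrak D_T(I)\le d^\star-K$. For a fast instance, take $d=d^\star$, $t=n+d$ and $R=z^2/2$, and use the objects of Lemma 3. By Lemma 4, there are constants $c_0,c_1>0$ with $v-\mu\ge2c_0$ and $\mathrm{kl}(v,\mu)\ge2c_1$.

*Step 1: reduction to a median.* Let $E=\{T>t-K\}$, so that $\mathbb P_I(E)\le\beta$. Since $\lambda\ge0$,
$$\big(e^{\lambda(Z-\Gamma)}-1\big)\big(\mathbb I_E-\mathbb I\{Z\le\Gamma\}\big)\ge0.$$
Take expectations under $\tilde{\mathbb P}$, and use (4) and Lemma 5:
$$\tilde{\mathbb P}(E)-\tilde{\mathbb P}(Z\le\Gamma)\le e^R\big[\mathbb P_I(E)-\mathbb P_I(Z\le\Gamma)\big]\le C/\sqrt d.$$
Berry–Esseen gives $\tilde{\mathbb P}(Z\le\Gamma)\le\frac12+C/\sqrt d$. By regularity, $\tilde{\mathbb P}(T\le n)=\mathbb P_u(T\le n)\le\delta\le C/\sqrt d$. Therefore
$$\tilde{\mathbb P}(n<T\le t-K)\ge\tfrac12-C/\sqrt d.\tag{10}$$

*Step 2: locating the change from the stopped data.* Let $U_j=\sum_{i\le j}(x_i-\mu-c_0)$. On $\{T<\infty\}$, let $\hat n$ be the first minimizer of $U_j$ over $0\le j\le T$. This definition depends on the instance only through $\mu$.

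For $k\ge1$, let $\mathcal A_k$ be the union of the following events, each included only in the stated range:
$$\{U_{n-k}\le U_n\}\ \ (k\le n),\qquad\{U_{n+k}\le U_n\}\ \ (k\le d),\qquad\{Z_t-Z_{t-k}\le c_1k\}\ \ (k\le d).$$
Under $\tilde{\mathbb P}$, the drift of $U$ is at most $-c_0$ before the change and at least $c_0$ after it. The post-change drift of $(Z_j)$ is at least $2c_1$. Hoeffding's inequality gives $\tilde{\mathbb P}(\mathcal A_k)\le3e^{-ck}$.

Let $N$ be the largest $k$ for which $\mathcal A_k$ occurs, with $N=0$ if there is none. Suppose $n<T\le t$. Then $U_{\hat n}\le U_n$, so $|\hat n-n|\le N$. If $t-T>N$, then $Z_T<Z-c_1(t-T)$. Otherwise $Z_T\le Z+CN$, because the increments are bounded. In both cases, for a constant $C_1\ge1$,
$$Z_T+|\hat n-n|+c_1(t-T)\le Z+C_1N.\tag{11}$$

For any real $x$,
$$\tilde{\mathbb P}(Z\le x<Z+C_1N)\le\sum_{k\ge1}\tilde{\mathbb P}\big(\mathcal A_k,\ x-C_1k<Z\le x\big)\le\sum_{k\ge1}3e^{-ck}\frac{Ck}{\sqrt d}\le\frac C{\sqrt d}.$$
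To justify the middle inequality when $k\le d/4$, condition on the observations that determine $\mathcal A_k$. At least $d/2$ independent post-change summands of $Z$ remain, and the interval bound of Appendix C applies. When $k>d/4$, the factor $Ck/\sqrt d$ may be taken larger than one.

Consequently, for $0\le M\le\sqrt V$,
$$\tilde{\mathbb P}(Z+C_1N\le\Gamma+M)\ge\frac12+\frac{cM-C}{\sqrt d}.$$
Fix a large enough constant $M$ and intersect this event with the one in (10). By (11), the event
$$\mathcal E=\big\{n<T\le t-K,\ \ Z_T\le\Gamma+M-|\hat n-n|-c_1(t-T)\big\}$$
satisfies $\tilde{\mathbb P}(\mathcal E)\ge1/\sqrt d$.

*Step 3: the false alarm budget.* For arbitrary $n,d\ge1$ and $\mu\in(0,1)$, define
$$\varphi_{n,d}(\mu)=\mathbb E_\mu\Big[e^{-|\hat n-n|-c_1(n+d-T)}\,\mathbb I\{T\le n+d-K\}\Big].$$
Summing first over $d$ and then over $n$ gives, for every $\mu$,
$$\sum_{n,d}\varphi_{n,d}(\mu)\le Ce^{-c_1K}\,\mathbb P_\mu(T<\infty)\le C\delta e^{-c_1K}.\tag{12}$$
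For a fast instance, $\mathcal E$ is determined by the seed and the data up to time $T$. Changing measure at $T$,
$$\frac1{\sqrt d}\le\tilde{\mathbb P}(\mathcal E)=\mathbb E_\mu\big[e^{Z_T}\mathbb I_{\mathcal E}\big]\le e^{\Gamma+M}\varphi_{n,d}(\mu).$$
By Lemma 4, $e^\Gamma\le Ce^g\le C\sqrt d/(\delta w_n)$. So there is a constant $c_2>0$ such that the pooled mean $\mu$ of every fast instance with $d^\star=d$ belongs to
$$H_{n,d}=\{\mu:\varphi_{n,d}(\mu)\ge c_2\,\delta w_n/d\}.$$
By Markov's inequality and (12),
$$\sum_{n,d}\frac{w_n}d\,\mathrm{Leb}(H_{n,d})\le\frac1{c_2\delta}\int_0^1\sum_{n,d}\varphi_{n,d}(\mu)\,d\mu\le Ce^{-c_1K}.\tag{13}$$

*Step 4: from pooled means to instances.* Fix $n$ and $d$. Let $S_{n,d}$ be the set of pairs $p<q$ for which $(n,p,q)$ is fast with $d^\star=d$. In view of (13), it remains to prove
$$\mathrm{Leb}(S_{n,d})\le\frac Cd\,\mathrm{Leb}(H_{n,d}).\tag{14}$$
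We may assume $\kappa:=d/n\le1/\varepsilon$, since otherwise $S_{n,d}$ is empty.

Use $(\mu,v)$ as coordinates, with $u=\mu-\kappa(v-\mu)$, on the open set $O=\{0<u<\mu<v<1\}$. Define
$$h_1=\frac{\operatorname{logit}u-\operatorname{logit}\mu}\kappa=-(v-\mu)\int_0^1\operatorname{logit}'\big(\mu-s\kappa(v-\mu)\big)\,ds,\qquad h_2=\operatorname{logit}v-\operatorname{logit}\mu.$$
For $s\ge0$, define $p_s$ and $q_s$ by
$$\operatorname{logit}p_s=\operatorname{logit}u+s\kappa h_1,\qquad\operatorname{logit}q_s=\operatorname{logit}v+sh_2.$$
Taylor's formula gives
$$\mathcal Q(\mu,v,\lambda):=\frac{n\,\mathrm{kl}(u,p_\lambda)+d\,\mathrm{kl}(v,q_\lambda)}d=\int_0^\lambda(\lambda-s)\,\chi_s\,ds,$$
where $\chi_s=\kappa h_1^2\,p_s(1-p_s)+h_2^2\,q_s(1-q_s)>0$.

As a function of $\lambda\ge0$, $\mathcal Q$ increases strictly from $0$ to $\infty$. So $\mathcal Q=R/d$ has a unique root $\lambda(\mu,v)$. This root is smooth on $O$: by the implicit function theorem if $R>0$, and because it is identically zero if $R=0$. Let $\Psi(\mu,v)=(p_\lambda,q_\lambda)$, evaluated at the root.

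Let $O'\subset O$ be the Borel set on which
$$\mu\in H_{n,d},\qquad u,v\in[\varepsilon,1-\varepsilon],\qquad v-\mu\ge2c_0,\qquad\lambda\le C,\qquad g\le J_d(u,v)\le g+C,$$
with the constants of Lemma 4. By Lemma 3, Lemma 4 and Step 3, $S_{n,d}\subset\Psi(O')$.

For fixed $\mu$ and $v\ge\mu+2c_0$, the derivative of $J_d$ in the coordinate $v$ is $d(\operatorname{logit}v-\operatorname{logit}u)\ge cd$. Each section of $O'$ therefore has length at most $C/d$, and
$$\mathrm{Leb}(O')\le C\,\mathrm{Leb}(H_{n,d})/d.$$

On $O'$, the functions $h_1,h_2$ and their gradients are bounded by $C$. For $h_1$, this follows from its integral form, uniformly in $\kappa$. For $s\le\lambda$ we also have $\chi_s\ge c$ and $|\nabla_{\mu,v}\chi_s|\le C$. Hence
$$\partial_\lambda\mathcal Q\ge c\lambda,\qquad|\nabla_{\mu,v}\mathcal Q|\le C\lambda^2.$$
It follows that $|\nabla\lambda|\le C$, and so $|\det D\Psi|\le C$ on $O'$. The area inequality $\mathrm{Leb}(\Psi(O'))\le\int_{O'}|\det D\Psi|$ for $C^1$ maps gives (14). ∎

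## Appendix E. Remaining statements

**Proof of Remark 1.** Let $h=nd/(n+d)$. Pinsker's inequality gives $J_d(u,v)\ge2h(v-u)^2$. With Cauchy–Schwarz, it also gives $|u-p|+|v-q|\le\sqrt{R/(2h)}$ on $\{Q_d\le R\}$. Thus
$$\sqrt{\Gamma_d(R)}\ge\sqrt{2h}\,\Delta-\sqrt R.$$
Here $R=z^2/2\le\log(1/\beta)\le\ell$ and $g\le3\ell/2$, so $(\sqrt g+\sqrt R)^2\le5\ell$. Take $d=\lceil5\ell/\Delta^2\rceil\le6\ell/\Delta^2\le n$. Then $2h\ge d$, so $\Gamma_d\ge g$. Hence $\varepsilon d^\star\le\ell\le\min\{n,\delta^{-2}\}$. ∎

**Proof of Corollary 1.** By Theorems 1 and 3(b), the subset of $S$ on which $\mathfrak D_{\widehat T}-\mathfrak D_T\ge K$ has relative mass at most $\min\{1,Ce^{-cK}/\Pi(S)\}$. Sum over $K\ge1$. ∎

**Proof of Proposition 1.** Assume $p<q$. By Remark 1, the instance is regular for small $\delta$, with $\varepsilon$ depending only on $p$ and $q$. Let $R=z^2/2$. For real $d>0$, put
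$$\Gamma_d^\infty=d\min\{\mathrm{kl}(v,p):d\,\mathrm{kl}(v,q)\le R\}.$$
The ratio $\Gamma^\infty_d/d$ is non-decreasing in $d$. Let $v_0\in(p,q]$ solve $g\,\mathrm{kl}(v_0,q)=R\,\mathrm{kl}(v_0,p)$, and let $d_0=g/\mathrm{kl}(v_0,p)$. Then $\Gamma^\infty_{d_0}=g$ and $d_0\,\mathrm{kl}(v_0,q)=R$.

Choosing $u=p$ shows that $\Gamma_d\le\Gamma_d^\infty$. At $d=d^\star$, the proof of Lemma 4 gives $\mu-p\le Cd/n$. Since $n\ge\ell^2$,
$$\Gamma_d\ge d\,\mathrm{kl}(v,\mu)\ge\Gamma_d^\infty-Cd^2/n\ge\Gamma_d^\infty-C.$$
So $g\le\Gamma^\infty_{d^\star}\le g+C$. By monotonicity of $\Gamma^\infty_d/d$, we get $d_0\le d^\star\le d_0(1+C/g)$. Since $d_0\le d^\star\le Cg$, this means $d^\star=d_0+O(1)$.

(i) For fixed $R$, expanding $d_0\,\mathrm{kl}(v_0,q)=R$ gives $q-v_0=z\sqrt{q(1-q)/d_0}+O(1/d_0)$. Hence
$$g=d_0\,\mathrm{kl}(q,p)-z\sigma\sqrt{d_0}+O(1).$$
Solving for $d_0$ and using $\sqrt g=\sqrt\ell+o(1)$ gives the formula.

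(ii) Define $v_s$ by $\operatorname{logit}v_s=s\operatorname{logit}p+(1-s)\operatorname{logit}q$. For every $v$,
$$s\,\mathrm{kl}(v,p)+(1-s)\,\mathrm{kl}(v,q)=\mathrm{Ch}+\mathrm{kl}(v,v_s).$$
Optimality of $s$ gives $\mathrm{kl}(v_s,p)=\mathrm{kl}(v_s,q)$.

From $\delta=e^{-R}\Lambda(z)$ we get $R=L-\frac12\log L+O(1)$. Also $g=L+\log(1/w_n)+\frac12\log L+O(1)$, so $R/g=1+O(L^{-1/2})$. The ratio $\mathrm{kl}(v,q)/\mathrm{kl}(v,p)$ has negative derivative on $(p,q)$ and equals one at $v_s$. Therefore $|v_0-v_s|=O(L^{-1/2})$.

Evaluating the identity at $v_0$ and multiplying by $d_0$ gives
$$sg+(1-s)R=d_0\,\mathrm{Ch}+O(1),$$
which is the stated formula. ∎
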